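\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\x}{{\bf x}}
\newcommand{\h}{{\bf h}}

\begin{document}
\title{On the Nonconvergence of Mean-Field Models in the Steady State: Without Global Stability, System Size Can Act as Time}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the stationary distributions of finite-state mean-field systems that are not globally stable. The systems have $M$ nodes, pairwise interactions, and strictly positive rate constants that do not depend on $M.$ Their mean-field equation is quadratic and has a unique equilibrium point, which is locally exponentially stable. We prove that there is an integer $n_0$ such that, for {\em every} bounded Lipschitz function $\varphi,$ some system of this kind with $n_0$ node states has a stationary cost per node equal to $\varphi(\sqrt{\log M}),$ up to a mean-square error of $O((\log M)^{-1/3}).$ Hence the stationary distributions need not converge as $M\to\infty,$ and a stationary cost that converges can do so arbitrarily slowly. With rational rate constants, the limiting cost can be a noncomputable number, and no algorithm decides whether the equilibrium point predicts the cost correctly. The systems are specially constructed: their own fluctuations drive a clock, which repeatedly runs a prescribed differential equation for a time proportional to $\log M.$
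\end{abstract}

\section{Introduction}
A steady-state mean-field approximation replaces a large continuous-time Markov chain (CTMC) with the equilibrium point of a differential equation. Its use rests on two expectations. The first is that the stationary behavior of the CTMC settles down as the number of nodes $M$ grows. The second is that the limit, and the distance of a finite system from it, can be worked out from the model.

This paper asks whether these expectations hold in the simplest class of mean-field systems. Each node has finitely many states and changes its state after looking at one randomly chosen node. Every allowed change has a positive rate whatever the node sees. Let $\x^{(M)}(\infty)$ be the stationary vector of the fractions of nodes in each state. What is known about it falls into three groups.
\begin{itemize}
\item[(1)] If the equilibrium point $\x^*$ is globally asymptotically stable and locally exponentially stable, then $E\|\x^{(M)}(\infty)-\x^*\|^2=O(1/M).$ Ying \cite{Ying} proved this by combining Stein's method with the perturbation theory. The result has since been refined \cite{Gast,GVH} and extended to heterogeneous nodes \cite{Ying26}. In applications, global stability is usually the hardest condition to verify \cite{VH}.
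\item[(2)] Without global stability, every limit point of the stationary distributions is an invariant measure of the mean-field equation. It need not be the point mass at $\x^*,$ even if $\x^*$ is the only equilibrium point \cite{BLB}.
\item[(3)] Large deviations identify, under structural assumptions on the equation, which attractors can carry the stationary mass \cite{FW,BS}.
\end{itemize}

These results leave room for a general theory in which the limit always exists, though perhaps on a complicated attractor, and is approached at some universal rate. We show that there is no such theory. The following statements concern systems that satisfy every hypothesis of \cite[Theorem 1]{Ying} except global stability. In particular, they have a unique equilibrium point and it is locally exponentially stable.
\begin{itemize}
\item With a fixed number of node states and real rate constants, the stationary cost per node can follow any bounded Lipschitz function of $\sqrt{\log M}$ (Theorem \ref{thm:real}).
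\item With rational rate constants, it can follow any bounded solution of a polynomial differential equation with rational data, evaluated at a time proportional to $\sqrt{\log M}$ (Theorem \ref{thm:rat}).
\item Consequently, the limit may fail to exist or may be approached arbitrarily slowly. With rational rate constants it may be noncomputable, and its existence is undecidable (Corollary \ref{cor} and the example after it).
\end{itemize}

We remark that the closest results are in statistical mechanics. Gibbs measures can fail to converge as the temperature tends to zero \cite{vER,CH}, and their accumulation sets can be prescribed subject to computability constraints \cite{GST}. Chaotic dependence on the system size occurs for random couplings \cite{NS}. Those examples draw their complexity from an infinite lattice, a nonanalytic potential or infinitely many couplings. Here the nodes are exchangeable and the mean-field equation is a quadratic equation in finitely many variables. We are not aware of an earlier example of nonconvergence in this class.

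The construction uses several known ideas. Noise of size $M^{-1/2}$ carries a trajectory past a saddle in a time of order $\log M,$ so it turns a heteroclinic cycle into an oscillator \cite{Kifer,SH,Bakhtin}. We use this oscillator as a clock that resets, runs and displays another equation. Reducing polynomial dynamics to pairwise interactions by enlarging the node state is an idea from population protocols \cite{BFK,HH}. We also use the sample-and-hold device of \cite{Branicky} and the encoding of Diophantine equations in \cite{Richardson}.

\section{Mean-Field Models}
\label{sec:model}
Consider $M$ nodes with states in ${\cal U}=\{1,\dots,n\},$ and a connected undirected graph on $\cal U.$ Let $x_i$ be the fraction of nodes in state $i.$ A {\em pairwise model} is a collection of constants $c_{ijk}>0,$ one for each ordered pair $(i,j)$ of adjacent states and each $k\in\cal U.$ A node in state $i$ moves to an adjacent state $j$ at rate $\sum_k c_{ijk}x_k.$ Then $\x^{(M)}$ is an irreducible CTMC with generator
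$$
Gu(\x)=M\sum_{(i,j)}\sum_k c_{ijk}x_ix_k\left(u\left(\x+\frac{{\bf e}_j-{\bf e}_i}{M}\right)-u(\x)\right).
$$
Its mean-field equation on the probability simplex is
\begin{equation}
\dot\x=f(\x)=\sum_{(i,j)}\sum_k c_{ijk}x_ix_k({\bf e}_j-{\bf e}_i).\label{eq:mf}
\end{equation}
We call the model {\em locally stable} if (\ref{eq:mf}) has exactly one equilibrium point $\x^*$ in the simplex and this point is locally exponentially stable. A {\em cost} is a vector $\h\in{\bf R}^n,$ so $\h\cdot\x$ is the cost per node.

Throughout, $E$ denotes expectation for the stationary chain and $\|\cdot\|$ is the 2-norm. Constants denoted by $C$ or implied by $O(\cdot)$ do not depend on $M.$ As in \cite{Ying}, the starting point of Stein's method is that, for a smooth function $u,$
\begin{equation}
E[Gu(\x)]=0\qquad\hbox{and}\qquad Gu=\nabla u\cdot f+O(1/M).\label{eq:stein}
\end{equation}
We also use Kurtz's theorem \cite{Kurtz}: on a fixed time interval, the maximal distance between the CTMC and the solution of (\ref{eq:mf}) with the same initial state tends to zero in probability, uniformly in that state.

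{\bf Example:} The SIS model of \cite{Ying} is the pairwise model on $\{0,1\}$ with $c_{010}=\alpha,$ $c_{011}=\alpha+\beta$ and $c_{100}=c_{101}=1.$ The fraction of infected nodes is the cost per node for $\h=(0,1).$ This model is globally stable, so the cost converges with mean-square error $O(1/M).$ \hfill$\square$

\section{Prescribing the Steady State}
\label{sec:main}
The next two theorems are the main results of this paper.

\begin{theorem}\label{thm:real}
There is an integer $n_0$ with the following property. For every bounded Lipschitz function $\varphi:[0,\infty)\to{\bf R},$ there are a locally stable pairwise model with $n_0$ states and a cost $\h$ such that
$$
E\left[\left(\h\cdot\x^{(M)}(\infty)-\varphi\big(\sqrt{\log M}\big)\right)^2\right]=O\left((\log M)^{-1/3}\right).
$$
\end{theorem}

\begin{theorem}\label{thm:rat}
Let $y$ be a bounded solution on $[0,\infty)$ of $\dot y=g(y),$ where $g$ is a polynomial vector field with rational coefficients and $y(0)$ is rational. There are a locally stable pairwise model with rational rate constants, a rational cost $\h$ and a constant $c>0$ such that $\h\cdot\x^*=y_1(0)$ and
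$$
E\left[\left(\h\cdot\x^{(M)}(\infty)-y_1\big(c\sqrt{\log M}\big)\right)^2\right]=O\left((\log M)^{-1/3}\right).
$$
An algorithm computes the model and $\h$ from $g,$ $y(0)$ and a rational bound on $\|y\|.$
\end{theorem}

\begin{remark}
In each theorem one finite table of rate constants serves all $M.$ The only dependence on $M$ is through the size of the fluctuations.
\end{remark}

\begin{remark}
The number $n_0$ given by the proof is very large, and the rate constants are finely tuned. We make no claim about generic models or about any particular queueing system.
\end{remark}

Both theorems follow from the next lemma, which is proved in Sections \ref{sec:stein} and \ref{sec:pert}.

\begin{lemma}\label{lem:main}
Let $y$ solve a polynomial equation $\dot y=g(y)$ on $[0,\infty),$ with $\|y\|\le B$ for some $B>0.$ There are $\delta>0,$ a locally stable pairwise model and a cost $\h$ with $\h\cdot\x^*=y_1(0)$ such that the following holds. If $y_1(t)=\psi(\sqrt t)+O(t^{-1/4})$ as $t\to\infty$ for a Lipschitz function $\psi,$ then
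$$
E\left[\left(\h\cdot\x^{(M)}(\infty)-\psi\big(\sqrt{\delta\log M}\big)\right)^2\right]=O\left(\frac{\log\log M}{\sqrt{\log M}}\right).
$$
The constant $\delta$ and the number of states depend only on $g$ and $B.$ If $g,$ $y(0)$ and $B$ are rational, then the model and $\h$ are rational and can be computed from them.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:real}]
By scaling $\h,$ we may assume $|\varphi|\le1.$ We construct one polynomial equation that can follow every Lipschitz $\psi$ with $|\psi|\le 1.$ Consider
\begin{equation}
\dot u=\alpha(t)v,\qquad \dot v=\beta(t)(10\sin u-v),\qquad |v|\le10,\label{eq:hold}
\end{equation}
where $\alpha,\beta\ge0$ are continuous with period one. First let $\beta$ be supported in $[0,1/2]$ with integral $5,$ and $\alpha$ in $[1/2,1]$ with integral $1.$ Then $|u(1)-u(0)-10\sin u(0)|\le20e^{-5}.$ Now replace $\alpha$ and $\beta$ by sufficiently close nonnegative trigonometric polynomials. Since $(u\bmod 2\pi,v)$ ranges over a compact invariant set, every solution of (\ref{eq:hold}) then satisfies
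\begin{equation}
|u(k+1)-u(k)-10\sin u(k)|\le1,\qquad k=0,1,\dots\label{eq:map}
\end{equation}

Set $v(0)=0,$ $c_k=\int_0^k\psi(\sqrt t)\,dt$ and $I_k=[c_k-\pi,c_k+\pi].$ Suppose the map $u(0)\mapsto u(k)$ takes a compact interval $J_k$ onto $I_k,$ as it does for $J_0=I_0.$ The sine takes both values $\pm1$ on $I_k.$ By (\ref{eq:map}) and the intermediate value theorem, the values of $u(k+1)$ on $J_k$ cover $[c_k-9+\pi,c_k+9-\pi],$ which contains $I_{k+1}.$ So a compact subinterval $J_{k+1}$ is taken onto $I_{k+1}.$ For $u(0)\in\bigcap_kJ_k,$ the function $r(t)=u(t)-\int_0^t\psi(\sqrt{t'})\,dt'$ is bounded.

Next add the variables
$$
\dot z=s(\alpha(t)v-z),\qquad \dot s=-s^5/4,\qquad z(0)=0,\quad s(0)=1.
$$
Then $s=(1+t)^{-1/4},$ and $\zeta=z-\psi(\sqrt t)-sr$ satisfies $\dot\zeta=-s\zeta+O(s^2)$ for almost every $t\ge1.$ Comparison with a multiple of $s$ gives $\zeta=O(s).$ Hence $z(t)=\psi(\sqrt t)+O(t^{-1/4}).$

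The vector $(z,s,v,\cos u,\sin u,\cos2\pi t,\sin2\pi t)$ solves a polynomial equation, and neither this equation nor the bound on the vector depends on $\psi.$ So Lemma \ref{lem:main} applies with the same $\delta$ and the same number of states for all $\psi.$ Taking $\psi(t)=\varphi(t/\sqrt\delta)$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rat}]
Let $\tilde y(t)=y(t/\sqrt{1+t})$ and $s=(1+t)^{-1/2}.$ Then $\dot{\tilde y}=\frac12(s+s^3)g(\tilde y)$ and $\dot s=-s^3/2.$ Since $y$ is Lipschitz, $\tilde y_1(t)=y_1(\sqrt t)+O(t^{-1/2}).$ Apply Lemma \ref{lem:main} to $(\tilde y,s).$
\end{proof}

The theorems have the following consequences for the rate of convergence.

\begin{cor}\label{cor}
Write $m_M=E[\h\cdot\x^{(M)}(\infty)].$ The following hold for locally stable pairwise models.
\begin{itemize}
\item[(i)] For every positive sequence $r_M\to0,$ there are a model with $n_0$ states and a cost such that $\h\cdot\x^{(M)}(\infty)\to0$ in mean square, but $m_M\ge r_M$ for all large $M.$
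\item[(ii)] No algorithm decides, given a rational model and a rational cost, whether $m_M$ converges. No algorithm decides whether $m_M\to\h\cdot\x^*.$
\item[(iii)] There are a rational model and a rational cost for which $m_M$ converges to a noncomputable number. For this model the convergence has no computable rate.
\end{itemize}
\end{cor}

\begin{proof}
For (i), apply Theorem \ref{thm:real} to a Lipschitz function that tends to zero so slowly that $\varphi(\sqrt{\log M})\ge r_M+(\log M)^{-1/7}$ for all large $M.$

For the other parts, call a function of $s\ge0$ {\em elementary} if it is built from $s$ and rational constants by the following operations: sums, products, integration from $0,$ reciprocals of positive functions, and $\sin,\cos,\exp,\arctan$ of functions that vanish at $0.$ By introducing variables for its subexpressions, we can write an elementary function $z$ as the first coordinate of a solution of $dv/ds=g(v)$ with rational polynomial $g$ and rational $v(0).$

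Suppose $|z|\le1.$ Let $d$ be the degree of $g,$ and put $u=1/(1+\|v\|^2)$ and $w=uv.$ Then $u^dg(v)$ is a polynomial $g^\circ(u,w).$ After the time change $ds/dt=u^{d+1},$ which maps $[0,\infty)$ onto itself,
$$
\dot z=ug_1^\circ,\qquad \dot u=-2u^2\,w\cdot g^\circ,\qquad \dot w=u^2g^\circ-2u(w\cdot g^\circ)w.
$$
This solution has norm at most $2,$ so Theorem \ref{thm:rat} applies. The increments of $\sqrt{\log M}$ tend to zero. We therefore obtain, effectively, a rational model in which $\h\cdot\x^*=z(0)$ and $m_M$ has the same accumulation points as $z(s).$

We use Matiyasevich's theorem \cite{Mat}: every recursively enumerable set of integer tuples is a projection of the set of integer zeros of an integer polynomial. In particular, the existence of an integer zero is undecidable. Given an integer polynomial $P$ in $\xi=(\xi_1,\dots,\xi_r),$ define
$$
\Psi(\xi)=(2+\|\xi\|^2)^k\Big(P(\xi)^2+\sum_i\sin^2\pi\xi_i\Big).
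$$
This function vanishes at the integer zeros of $P.$ If an integer point nearest to $\xi$ is not a zero, then either $|P(\xi)|\ge1/2$ or the distance to that point is at least an inverse polynomial in $\|\xi\|.$ So we can compute $k\ge2$ such that $\Psi(\xi)\ge3+2\|\xi\|$ for all such $\xi.$

Consider the curve $\xi_0(s)=\sin s,$ $\xi_i(s)=s\sin(s^{2i})$ for $1\le i\le r.$ Fix a nonempty open box in $(-1,1)\times{\bf R}^r.$ For all large $s,$ the curve spends a time of order at least $s^{-2r}$ in this box during $[s-7,s].$ Indeed, first choose a time that puts $\xi_0$ at the center of its interval. Then, for $i=1,\dots,r,$ shift the time by $O(s^{1-2i})$ to do the same for $\xi_i.$ Each shift moves the earlier coordinates by $O(1/s),$ and all speeds are $O(s^{2r}).$ Let $\Psi_s$ be $\Psi(\xi(s))$ with $\pi$ replaced by $2\arctan(e^s-1).$ It is elementary, and $\Psi_s=\Psi(\xi(s))+o(1).$

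For (ii), take $z=\nu/(1+\nu)$ with $\nu=se^{s(1-\Psi_s)}.$ If $P$ has no integer zero, then $z(s)\to0=z(0).$ If it has one, then the curve keeps returning both near that zero and near $(1/2,\dots,1/2).$ In this case $\limsup z=1$ and $\liminf z=0.$ This proves (ii).

For (iii), take a noncomputable $\kappa\in(0,1)$ such that the rationals below $\kappa$ are recursively enumerable \cite{Specker}. Choose $P$ such that $(n_1,n_2)$ extends to an integer zero if and only if $n_2>0$ and $n_1<\kappa n_2.$ Put
$$
H=\xi_1-\xi_0\xi_2-2-\Psi_s,\qquad \nu=\frac{e^{s\xi_0}}{1+e^{-s^2H}},\qquad z(s)=\frac{\int_0^s\xi_0\nu}{1+\int_0^s\nu}.
$$
If $\xi_0\ge\kappa,$ then $H\le-1+o(1),$ whether or not the nearest integer point is a zero. Such times contribute a bounded amount to $\int\nu.$ For $0<\kappa'<\kappa,$ the times with $\xi_0\le\kappa'$ contribute $O(e^{\kappa's}).$ For $\kappa'<\kappa''<\kappa,$ a zero with $n_1/n_2$ close to $\kappa$ and $n_2$ large gives a box in which $\xi_0>\kappa''$ and $H\ge1$ for large $s.$ So $\int_0^s\nu$ is at least of order $s^{-2r}e^{\kappa''s}.$ Therefore $z(s)\to\kappa.$ Finally, each $m_M$ is a rational number that can be computed from $M,$ so a computable rate would make $\kappa$ computable.
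\end{proof}

{\bf Example:} Apply Theorem \ref{thm:rat} to $y(t)=(\sin t,\cos t).$ It gives a locally stable pairwise model with rational rate constants for which $m_M=\sin(c\sqrt{\log M})+o(1).$ In this model even the stationary distribution of a single node has no limit. \hfill$\square$

\section{Stein's Method for a Model with a Clock}
\label{sec:stein}
In this section, we construct the model of Lemma \ref{lem:main} and show that its stationary distribution concentrates near the heteroclinic cycle of a clock. Five constants are chosen, in the order $\Lambda,\delta,K,R,\epsilon.$ The first four choices are uniform in $\epsilon\in(0,1/4].$

We first place the given trajectory on a sphere. The function $\tilde y=(y-y(0))/(4B)$ solves a polynomial equation $\dot{\tilde y}=\tilde g(\tilde y),$ and $w=(1-\|\tilde y\|^2)^{1/2}\ge\sqrt3/2.$ Let
$$\dot\theta=-2w(t+\theta)\sin\theta-1,\qquad\theta(0)=0.$$
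The right side is negative at $\theta=0$ and positive at $\theta=-\pi/2.$ So $\theta$ stays in $[-\pi/2,0],$ and $t+\theta$ is nondecreasing. The vector $Y(t)=(\tilde y(t+\theta),w(t+\theta),\cos\theta,\sin\theta)$ has $\|Y\|^2=2$ and solves $\dot Y=\gamma(Y),$ where
$$
\gamma(y,w,c,s)=\big(-2sw\,\tilde g(y),\ 2s\,y\cdot\tilde g(y),\ s(2sw+1),\ -c(2sw+1)\big).
$$
It starts at $Y^\circ=(0,1,1,0).$ Let $\ell$ be $y_1(0)$ plus $4B$ times the first coordinate. Under the hypothesis on $\psi,$
\begin{equation}
\ell(Y(t))=\psi(\sqrt t)+O(t^{-1/4}).\label{eq:ell}
\end{equation}

We next define a polynomial system $\dot X=F(X)$ on a cube $[-2,2]^m.$ Here $X=(p,q,Z)$ and $Z=(a,a',b,b',Y_0,Y_1,Y_2,Y_3).$ The scalars $a,a',b,b'$ form the clock, and each vector $Y_j$ is a copy of $Y.$ With $\rho=p^2+q^2,$ let
\begin{equation}
(\dot p,\dot q)=(-q,p)+(\rho-\epsilon)(1-\rho)(p,q),\qquad \dot Z=\rho F_0(Z)-(1-\rho)^2Z.\label{eq:F}
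\end{equation}
The field $F_0$ is the right side of
\begin{align}
(\dot a,\dot a')&=(a/2-b)\,a'\,(a',-a)+3(1-a^2-a'^2)(a,a'),\label{eq:a}\\
(\dot b,\dot b')&=(b/2+a)\,b'\,(b',-b)+3(1-b^2-b'^2)(b,b'),\label{eq:b}\\
\dot Y_j&=\chi_j(Y^\circ-Y_j)+\delta\left[\chi_{j+2}\gamma(Y_j)+\Lambda(2-\|Y_j\|^2)Y_j\right].\label{eq:Y}
\end{align}
The index $j$ is taken modulo $4.$ The {\em corners} $(a_j,b_j)$ are $(1,1),(-1,1),(-1,-1),(1,-1)$ for $j=0,1,2,3,$ and
$$\chi_j=\left((1+a_ja)(1+b_jb)/4\right)^2.$$
The pair $(a,b)$ will visit the corners in this order and spend a time close to $\log M$ at each. Copy $j$ is reset at corner $j,$ runs at corner $j+2$ and is displayed at corner $j+3.$ Accordingly, the output is the polynomial
$$\Theta(X)=\ell\Big(\sum_j\chi_{j+3}Y_j\Big).$$

Choose $\Lambda$ so large that the bracket in (\ref{eq:Y}) points strictly inward whenever a coordinate of $Y_j$ is $\pm2.$ Let $C_*$ be a Lipschitz constant of the bracket as a function of $Y_j$ on the cube, and let $\delta=1/(200C_*).$ Inspection of (\ref{eq:F})--(\ref{eq:Y}) shows that
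\begin{equation}
X_lF_l(X)<0\quad\hbox{whenever } X\in[-2,2]^m\hbox{ and } |X_l|=2,\label{eq:inward}
\end{equation}
with a margin independent of $\epsilon.$ At a zero of $F,$ the rotation in (\ref{eq:F}) forces $p=q=0,$ and then $Z=0.$ The Jacobian at this unique zero has eigenvalues $-\epsilon\pm\sqrt{-1}$ and $-1.$

We now realize $F$ by pairwise interactions. The state of a node is an $m\times K$ array $\omega$ with entries $\pm2.$ Let $\bar\omega_l$ be the mean of row $l.$ For a polynomial $\Pi(X)$ of degree at most $K,$ define $\hat\Pi(\omega)$ by replacing each power $X_l^e$ with the average of all products of $e$ distinct entries of row $l.$ Comparing sampling with and without replacement gives $\hat\Pi(\omega)=\Pi(\bar\omega)+O(1/K).$ By (\ref{eq:inward}), we can fix $K,$ at least the degrees of $F$ and $\Theta,$ such that $\bar\omega_l\hat F_l(\omega)<0$ whenever $|\bar\omega_l|=2.$ For all large $R,$ it follows that
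$$\bar\omega_l+\hat F_l(\omega)/R\in(-2,2)\quad\hbox{for all }\omega\hbox{ and }l.$$

Each entry of each node is refreshed at rate $R.$ To refresh an entry in row $l,$ the node samples one of the $M$ nodes, sees its state $\omega',$ and redraws the entry from $\{-2,2\}$ with mean $\bar\omega'_l+\hat F_l(\omega')/R.$ Both outcomes have positive probability. So this is a pairwise model whose graph is a hypercube with $2^{mK}$ vertices. We take the cost $\h=\hat\Theta.$

For a state $\x$ of this model and a nonempty set $J$ of positions in the array, define
$$
X_l=\sum_\omega x_\omega\bar\omega_l,\qquad \mu_J=\sum_\omega x_\omega\prod_{(l,r)\in J}(\omega_{lr}-X_l),\qquad D=\sum_J\mu_J^2.
$$
Let $\Phi(X)$ be the law of an array with independent entries whose means in row $l$ are $X_l.$ Every function of $\omega$ is multilinear in the entries. Expanding it around their means gives
\begin{equation}
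\|\x-\Phi(X)\|+\|GX-F(X)\|+|\h\cdot\x-\Theta(X)|\le C_0\sqrt D,\label{eq:close}
\end{equation}
where we used the exact identity $GX=\sum_\omega x_\omega\hat F(\omega).$

Under the mean-field equation, the entries of a node jump separately, and each factor $\omega_{lr}-X_l$ has drift $-R(\omega_{lr}-X_l).$ Hence $\dot\mu_J=-R|J|\mu_J.$ The total jump rate of the CTMC is at most $mKRM,$ so Taylor's theorem yields
\begin{equation}
\nabla D\cdot f\le-2RD,\qquad GD\le-2RD+C_0R/M.\label{eq:D}
\end{equation}
In (\ref{eq:close}) and (\ref{eq:D}), the constant $C_0$ does not depend on $R$ or $\epsilon.$

Along the mean-field equation, $D$ thus decays exponentially and $\dot X=F(X)+O(\sqrt D).$ It follows that $\x^*=\Phi(0)$ is the only equilibrium point and that it is locally exponentially stable. Also $\h\cdot\x^*=\Theta(0)=y_1(0).$

The next lemma shows that the stationary distribution lies elsewhere. Put $r_a^2=a^2+a'^2,$ $r_b^2=b^2+b'^2$ and
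$$
V_0=(\rho-1)^2+(r_a^2-1)^2+(r_b^2-1)^2+(a'b')^2,\qquad V=V_0+D.
$$

\begin{lemma}\label{lem:V}
If $R$ is sufficiently large and then $\epsilon$ is sufficiently small, then $E[V]=O(1/M).$
\end{lemma}

\begin{proof}
Along $\dot X=F(X),$ we have
\begin{align*}
\dot\rho&=2\rho(\rho-\epsilon)(1-\rho),\\
\tfrac{d}{dt}r_a^2&=2r_a^2\left(3\rho(1-r_a^2)-(1-\rho)^2\right),\\
\tfrac{d}{dt}(a'b')&=a'b'\left(-\rho(a^2+b^2)/2+3\rho(2-r_a^2-r_b^2)-2(1-\rho)^2\right),
\end{align*}
and $r_b^2$ satisfies the same equation as $r_a^2.$ As $V_0\to0,$ we have $a^2+b^2\ge1-o(1).$ So there is an absolute constant $v_0>0$ such that $\nabla V_0\cdot F\le-V_0/2$ when $V_0\le v_0.$ Since $\|\nabla V_0\|\le C\sqrt{V_0},$ inequalities (\ref{eq:close}) and (\ref{eq:D}) show that, for large $R,$
\begin{equation}
\nabla V\cdot f\le-V/4\quad\hbox{and}\quad GV\le-V/4+C/M\qquad\hbox{on }\{V\le v_0\}.\label{eq:V}
\end{equation}
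The function $GV$ is bounded. By (\ref{eq:stein}), it is therefore enough to show that $\Pr(V>v_0)$ is exponentially small in $M.$

We first bound the probability of leaving. A jump changes $V$ by at most $C\sqrt V/M+C/M^2.$ So for a small constant $\vartheta>0$ that does not depend on $\epsilon,$
$$
Ge^{\vartheta MV}\le e^{\vartheta MV}(C-\vartheta MV/8)\le C'\qquad\hbox{on }\{V\le v_0\}.
$$
Let $T_M=e^{\vartheta v_0M/4}.$ By optional stopping, a chain started in $\{V\le v_0/2\}$ leaves $\{V\le v_0\}$ within time $T_M$ with probability $O(e^{-\vartheta v_0M/2}).$

We next bound the probability of entering. Let $\cal K$ be the set of points of the cube with $\rho\ge2\epsilon,$ $a^2\ge\epsilon$ and $b^2\ge\epsilon.$ A solution of $\dot X=F(X)$ started in $\cal K$ has $\rho,r_a,r_b\to1.$ Moreover, $Q=(a'b')^2/(r_ar_b)^2$ satisfies
$$
Q(0)<1,\qquad \dot Q=-\rho(a^2+b^2)Q,\qquad a^2/r_a^2+b^2/r_b^2\ge1-Q.
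$$
So $Q\to0,$ and hence $V_0\to0.$ By compactness and (\ref{eq:V}), there are a time $T_1$ and a neighborhood $\cal N$ of $\Phi({\cal K})$ such that every solution of (\ref{eq:mf}) started in $\cal N$ has $V<v_0/4$ at time $T_1.$

Every point of the cube is within $C\sqrt\epsilon$ of $\cal K.$ By (\ref{eq:close}) and (\ref{eq:D}), there is thus a time $T_2\ge1$ at which every solution of (\ref{eq:mf}) is within $C\sqrt\epsilon$ of $\Phi({\cal K}).$ Since the rates are positive on a connected graph, all its coordinates are then at least some $c_1>0.$ The constants $C$ and $c_1$ here and below do not depend on $\epsilon.$

By Kurtz's theorem, with probability at least $1/2$ the CTMC at time $T_2$ is within $\sqrt\epsilon$ of such a point. If $\epsilon$ is small, a specified sequence of at most $C\sqrt\epsilon M$ jumps then leads into $\cal N$ while keeping all coordinates above $c_1/2.$ At each step, the probability that the next jump is the specified one is bounded below, and the mean holding time is at most $C/M.$ So the sequence is completed within one time unit with probability at least $\frac12e^{-C\sqrt\epsilon M}.$ Applying Kurtz's theorem again, we find that from any state the CTMC visits $\{V\le v_0/2\}$ within time $T_1+T_2+1$ with probability at least $\frac18e^{-C\sqrt\epsilon M},$ for all large $M.$

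Choose $\epsilon$ so that $C\sqrt\epsilon\le\vartheta v_0/8.$ By the Markov property, a visit occurs before $T_M$ except with a probability that is smaller than any exponential in $M.$ Hence $V(\x(T_M))>v_0$ has exponentially small probability, uniformly in the initial state. Starting from the stationary distribution completes the proof.
\end{proof}

A second test function will control how fast the clock leaves a corner. The $a'$ component of $F$ is $\lambda a',$ where
$$\lambda=\rho\left(ab-a^2/2+3(1-r_a^2)\right)-(1-\rho)^2.$$
Consider a state with $|a'|\le1/2$ and $\lambda\ge1/4.$ For large $R,$ a refresh in the row of $a'$ changes the entry with probability between $1/4$ and $3/4.$ Each change moves $a'$ by $4/(KM).$ So the rescaled variable $\xi=a'\sqrt{KM/(48R)}$ has infinitesimal variance $\Gamma\in[1/12,1/4].$ By Taylor's theorem and (\ref{eq:close}),
$$
G\log(1+\xi^2)\ge\frac{2\lambda\xi^2(1+\xi^2)+\Gamma(1-\xi^2)}{(1+\xi^2)^2}-C_1\sqrt{\frac{MD}{R}}-O(M^{-1/2}),
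$$
where $C_1$ does not depend on $R.$ The fraction is at least $1/12,$ and $C_1\sqrt{MD/R}\le1/48+12C_1^2MD/R.$ Define
$$U=\log(1+\xi^2)-6C_1^2MD/R^2.$$
By (\ref{eq:D}), $GU\ge1/16-6C_1^2C_0/R-o(1).$ We fix $R$ large enough for Lemma \ref{lem:V} and for the bound
\begin{equation}
GU\ge1/24\qquad\hbox{when } |a'|\le1/2,\ \lambda\ge1/4\hbox{ and $M$ is large.}\label{eq:U}
\end{equation}
The same construction applies to $b'.$

The conditions on $\Lambda,\delta,K,R$ and $\epsilon$ involve only absolute constants, bounds on given polynomials, and upper and lower bounds on the rate constants. They do not involve $T_1$ or $T_2.$ For rational data, rational choices can therefore be computed. Since $\|y(0)\|\le B,$ the choices of $\Lambda,\delta$ and $K$ can be made in terms of $g$ and $B$ alone. It remains to prove the estimate in Lemma \ref{lem:main}.

\section{The Perturbation Analysis}
\label{sec:pert}
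In this section, we treat the stationary CTMC as a small perturbation of (\ref{eq:a})--(\ref{eq:Y}). Let $M$ be large, and put
$$
L=\log M,\qquad\eta=L^2M^{-1/2},\qquad N(t)=X(t)-X(0)-\int_0^tGX\,ds.
$$
Let $\tau$ be the first time at which $V>\eta^2$ or $\|N\|>\eta.$ The martingale $N$ satisfies $E\|N(t)\|^2\le Ct/M.$ Lemma \ref{lem:V} and (\ref{eq:V}) give $E[V(\x(t\wedge\tau))]\le C(1+t)/M.$ By the inequalities of Doob and Markov,
\begin{equation}
\Pr(\tau\le12L)=O(L^{-3}).\label{eq:tau}
\end{equation}
Before time $\tau,$ we have
\begin{equation}
dZ=(F_0(Z)+O(\eta))\,dt+dN,\qquad r_a^2,\,r_b^2=1+O(\eta),\qquad|a'b'|\le\eta,\qquad \|N\|\le\eta.\label{eq:good}
\end{equation}

Suppose a coordinate $\zeta$ has drift $k(t)\zeta+O(\eta)$ with $k$ bounded. After its martingale is subtracted, it solves a linear differential equation with forcing $O(\eta).$ Therefore, on an interval $[s,t]$ before $\tau,$
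\begin{align}
|\zeta(t)|&\le e^{-(t-s)/4}|\zeta(s)|+C\eta&&\hbox{if }k\le-1/4,\label{eq:decay}\\
\zeta(t)&=e^{\int_s^tk}\,(\zeta(s)+O(\eta))&&\hbox{if }k\ge1/4.\label{eq:grow}
\end{align}

We divide time into {\em phases} $[t_k,t_{k+1}),$ with $t_0=0.$ The first phase belongs to a corner whose closed quadrant contains $(a(0),b(0)).$ A phase of corner $0,1,2$ or $3$ ends as soon as $a\le0,$ $b\le0,$ $a\ge0$ or $b\ge0,$ respectively. It is followed by a phase of the next corner.

\begin{lemma}\label{lem:clock}
There is a random variable $S\ge1$ with $E[S]=O(\log L)$ such that the following holds on the event ${\cal G}=\{\tau>12L,\ S\le L/4\}.$ We have $t_1\le5L/4.$ Every phase with $k\ge1$ and $t_k\le10L$ satisfies $|t_{k+1}-t_k-L|\le S.$ If this phase belongs to corner $j,$ then during it
\begin{equation}
\chi_{j-1}=O(e_-),\quad\chi_{j+1}=O(e_+),\quad\chi_{j+2}=O(\min\{e_-,e_+\}),\quad\chi_j=1+O(e_-+e_+),\label{eq:chi}
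\end{equation}
where $e_-=e^{-(t-t_k)/2}+\eta$ and $e_+=e^{-(t_{k+1}-t)/2}+\eta.$
\end{lemma}

\begin{proof}
The map $(a,a',b,b')\mapsto(-b,b',a,a')$ preserves (\ref{eq:a})--(\ref{eq:b}) and advances the corners. So it is enough to study a phase of corner $0$ that starts with $a,b\ge0.$ All pathwise statements below concern times before $\tau\wedge12L.$

First consider $b.$ While $-0.1\le b\le0.9,$ (\ref{eq:good}) gives $|b'|\ge0.4,$ $|a'|\le3\eta$ and $a=1+O(\eta).$ The drift of $b$ is then at least $0.1.$ So $b$ stays above $-2\eta$ and reaches $[0.9,2]$ in a bounded time. After that, $b'$ has drift $-(b^2/2+ab)b'+O(\eta).$ Inequality (\ref{eq:decay}) applies as long as $b\ge0.8,$ and it in turn keeps $b\ge0.8$ for the rest of the phase. Consequently,
\begin{equation}
|1-b|\le C(b'^2+\eta)\le Ce_-.\label{eq:bb}
\end{equation}

Next let $\sigma_k$ be the first time from $t_k$ on at which $|a'|\ge L\eta.$ By then $b\ge0.8.$ From $\sigma_k$ until $|a'|$ reaches $0.1,$ we have
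$$\lambda\ge1/4\qquad\hbox{and}\qquad\lambda=1/2+O(a'^2+|1-b|+\eta).$$
By (\ref{eq:grow}), $a'(t)=(1+O(1/L))\,a'(\sigma_k)\exp\int_{\sigma_k}^t\lambda.$ This formula and (\ref{eq:bb}) show that the integral of $|\lambda-1/2|$ over this interval is bounded.

Once $|a'|\ge0.1,$ we have $a\le0.996.$ While $0<a\le0.998,$ (\ref{eq:good}) gives $b=1+O(\eta),$ and the drift of $a$ is at most $-10^{-3}.$ So the phase ends after a further bounded time, with $b=1+O(\eta)$ and $|a|=O(1/M).$ In particular, the next phase starts in its own closed quadrant.

For $k\ge1,$ it follows that $|a'(t_k)|\le3\eta,$ and hence $|a'(\sigma_k)|=L\eta+O(1/M).$ Therefore
\begin{equation}
t_{k+1}-\sigma_k=2\log\frac1{L\eta}+O(1)=L-6\log L+O(1).\label{eq:length}
\end{equation}
For $k=0,$ the right side is an upper bound. The growth formula also gives $|1-a|\le C(a'^2+\eta)\le Ce_+$ throughout the phase. Together with (\ref{eq:bb}), this proves (\ref{eq:chi}).

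It remains to bound the wait for $\sigma_k.$ Let $S_k=(\sigma_k\wedge\tau\wedge12L)-t_k$ if $t_k<\tau\wedge12L,$ and let $S_k=0$ otherwise. In the first case $MD\le L^4$ at time $t_k.$ By (\ref{eq:D}), the conditional expectation of $MD$ at time $t_k+4\log L$ is then $O(1).$ From this time until $t_k+S_k,$ the conditions of (\ref{eq:U}) hold. Also $U\le\log(1+\xi^2)=O(\log L)$ up to and including the last time. Optional stopping gives
$$
\tfrac1{24}E\left[(S_k-4\log L)^+\right]\le O(\log L)+O(1).
$$
By (\ref{eq:length}), at most $25$ phases start before $\tau\wedge12L.$ So $S=7\log L+\sum_kS_k$ has the required properties.
\end{proof}

We can now read the output of the model.

\begin{proof}[Proof of Lemma \ref{lem:main}]
By (\ref{eq:tau}) and Lemma \ref{lem:clock}, $\Pr({\cal G}^c)=O((\log L)/L).$ We work on $\cal G,$ where each phase with $k\ge1$ and $t_k\le 10L$ has length between $3L/4$ and $5L/4.$ Consider a time $t\in[9L,10L]$ that lies in phase $k,$ at distance at least $2\log L$ from its endpoints. Then $k\ge4.$ Choose $j$ such that phases $k-3,\dots,k$ belong to corners $j,\dots,j+3.$

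Let $s_1=t_{k-3}+L/4,$ and let $s_2$ be the midpoint of phase $k-2.$ The four phases last at most $5L$ in total. So the bracket in (\ref{eq:Y}) amplifies errors over this time by a factor of at most $e^{5C_*\delta L}=M^{1/40}.$

We first show that copy $j$ has been reset by time $s_2.$ By (\ref{eq:chi}), $\chi_j\ge1/2$ on $[s_1,s_1+L/4],$ and $\chi_{j+2}=O(M^{-1/8})$ on $[s_1,s_2].$ Without the term containing $\chi_{j+2},$ equation (\ref{eq:Y}) has the constant solution $Y^\circ.$ Its first term contracts distances at rate $\chi_j\ge0.$ Subtracting the martingale and applying Gronwall's inequality, we obtain
$$
\|Y_j(s_2)-Y^\circ\|\le CM^{1/40}\left(e^{-L/8}+LM^{-1/8}\right)=O(LM^{-1/10}).
$$

We next compare $Y_j(s)$ on $[s_2,t]$ with $Y(\delta A(s)),$ where $A(s)=\int_{s_2}^s\chi_{j+2}.$ Since $\|Y\|^2=2,$ this function solves (\ref{eq:Y}) without the term containing $\chi_j.$ On this interval, (\ref{eq:chi}) gives $\chi_j(s)\le CM^{-1/8}+Ce^{-(t_{k+1}-s)/2}.$ Gronwall's inequality now yields
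$$
\|Y_j(t)-Y(\delta A(t))\|\le CLM^{1/40-1/10}+C\int_{s_2}^te^{(t-s)/200}e^{-(t_{k+1}-s)/2}\,ds=O(1/L).
$$
Again by Lemma \ref{lem:clock}, $A(t)=t_k-t_{k-1}+O(1)=L+O(S).$

At time $t,$ we have $\chi_{j+3}=1+O(1/L),$ and the other three weights are $O(1/L).$ Combining these estimates with (\ref{eq:close}) and (\ref{eq:ell}) gives
$$
\h\cdot\x(t)=\ell\big(Y(\delta A(t))\big)+O(1/L)=\psi(\sqrt{\delta L})+O\left(SL^{-1/2}+L^{-1/4}\right).
$$
The error $\Delta(t)=\h\cdot\x(t)-\psi(\sqrt{\delta L})$ is always bounded, because $y_1$ and hence $\psi$ are bounded. So $\Delta(t)^2\le CSL^{-1/2}$ at the times considered. The excluded times in $[9L,10L]$ have total length $O(\log L).$ By stationarity,
$$
E[\Delta(0)^2]=\frac1L\,E\int_{9L}^{10L}\Delta(t)^2\,dt\le C\left(\Pr({\cal G}^c)+\frac{\log L}{L}+\frac{E[S]}{\sqrt L}\right)=O\left(\frac{\log L}{\sqrt L}\right).
$$
The remaining assertions of the lemma were established in Section \ref{sec:stein}.
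\end{proof}

\section{Conclusion}
This paper studied what can happen when global stability is removed from the conditions that give the $O(1/M)$ rate of convergence. Pairwise interactions, strictly positive rates and a unique, locally exponentially stable equilibrium point do not ensure that a steady-state limit exists. In the models constructed here, the fluctuations measure the size of the system, and the stationary cost per node follows a prescribed function of that size. Any general convergence theorem, universal rate or decision procedure for such costs must therefore rest on further assumptions.

\end{document}
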